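# Which deletion schemes select the best forecasting model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-series hyperparameters are often selected by hiding some observations and scoring predictions made from the rest. This article determines which of these schemes rank misspecified models as their forecasts do, and how much the others can lose. Under the log score, a scheme ranks stationary Gaussian vector autoregressions correctly if and only if it is equivalent to revealing the data in a random order. Under the square loss, large univariate samples leave only forecasting from the whole past and backcasting from the whole future. Over standardised Gaussian models with spectral density at least $\lambda$, the artificial jackknife that deletes a fraction $\delta$ of the data loses at most a factor $[1+\delta/((1-\delta)\lambda)]^2$, and this constant is sharp. Drawing the number of deletions uniformly, and scoring the deleted entries, removes the loss.

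## 1. Introduction

Forecasting models come with tuning parameters, such as lag orders, shrinkage intensities and noise variances. None of the resulting specifications is likely to be true. A selection criterion is therefore useful to the extent that it compares wrong models as their forecasts would. This article asks which criteria based on deleting observations have that property.

The benchmark is pseudo out-of-sample evaluation, which predicts each period from the preceding ones (Dawid, 1984; Snijders, 1988). It offers only one pass through the data, and several alternatives have been proposed. Burman et al. (1994) and Racine (2000) separated estimation and validation samples with gaps. Bergmeir et al. (2018) justified ordinary $K$-fold cross-validation for autoregressions with uncorrelated errors. More recently, Li (2026) studied the trade-off between training size, test coverage and temporal causality.

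A second group of methods changes the information from which predictions are made. Bachoc (2013) compared leave-one-out interpolation with maximum likelihood for misspecified Gaussian processes. Barratt and Boyd (2020) tuned Kalman smoothers on hidden entries. Building on the block jackknife of Künsch (1989), Pellegrino (2020) introduced the artificial delete-$d$ jackknife, which replaces $d$ entries with missing values and averages the pseudo out-of-sample error over all such patterns. His asymptotic theory assumes that a candidate's forecasts converge to the true ones, and $d$ is set by a rule of thumb. This leaves open what the method selects among misspecified candidates, how much can be deleted, and whether other deletion patterns would do better.

This article answers these questions by computing the *price* of a scheme: the worst-case ratio between the excess forecast loss of the model it prefers and that of the best candidate. The main result, Proposition 4, identifies all schemes with price one. Proposition 1 gives the exact price of the artificial jackknife, and Proposition 3 that of an arbitrary scheme. Propositions 6 and 7 are large-sample characterisations for the log score and the square loss. Proposition 8 allows for re-estimation.

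One direction is known. Random orders recover the log-likelihood by the chain rule, a fact used by Kieffer (1975), Gneiting and Raftery (2007), Uria et al. (2014) and Fong and Holmes (2020). For unrestricted set functions, the converse is Weber's (1988) theorem on random-order values. Ibinson et al. (2007) showed through secret sharing that monotonicity is the only constraint on relative entropies of marginals, and Proposition 3 applies their construction.

Those arguments do not reach stationary Gaussian models, which have about $n^2T$ parameters against $2^{nT}$ deletion patterns. The two new tools are an independence theorem for principal minors of block Toeplitz matrices, and an inequality showing that random deletion preserves more relative entropy than a specified amount of white noise. The latter is related to the description of erasures as a loss in signal-to-noise ratio by Tulino et al. (2007), who studied mutual information.

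## 2. Methodology

### 2.1. Foundations

This subsection defines the target of the selection problem and a class of error estimators wide enough to contain the schemes above.

**Assumption 1 (Data).** Let $V=\{1,\ldots,n\}\times\{1,\ldots,T\}$ and $N=nT\ge2$. The entry $v=(i,t)$ refers to series $i$ in period $t$. The data $Y=(Y_v)_{v\in V}$ are real-valued with law $P$.

**Assumption 2 (Candidates).** Each vector of hyperparameters specifies a law $Q$ for $Y$, with density $q$ and $\mathrm{KL}(P\Vert Q)<\infty$. For $B\subseteq V$, write $D_Q(B)=\mathrm{KL}(P_B\Vert Q_B)$ for the relative entropy between the marginal laws of $Y_B$.

*Remark 1.* A candidate can be a state-space model with given coefficients. It can also be a Bayesian model with its coefficients integrated out, in which case conditioning on a subsample re-estimates them.

**Definition 1 (Regret).** The regret of $Q$ is its expected one-step log loss in excess of that of the true density $p$:

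$$R(Q)=\sum_{t=1}^T\mathbb E\log\frac{p(Y_t\mid Y_1,\ldots,Y_{t-1})}{q(Y_t\mid Y_1,\ldots,Y_{t-1})}=D_Q(V).$$

**Definition 2 (Design).** A *term* is a pair $(B,v)$ with $B\subset V$ and $v\in V\setminus B$. It stands for predicting $Y_v$ when all entries outside $B$ are missing. A *design* $\mu$ gives non-negative weights, not all zero, to the terms. Its error estimator is

$$\widetilde{err}_\mu(Q)=-\sum_{(B,v)}\mu(B,v)\log q(Y_v\mid Y_B),$$

and the expectation of $\widetilde{err}_\mu(Q)-\widetilde{err}_\mu(P)$ is

$$R_\mu(Q)=\sum_{(B,v)}\mu(B,v)\,[D_Q(B\cup v)-D_Q(B)].\tag{1}$$

By the chain rule, this also covers schemes that score several entries jointly.

**Definition 3 (Price).** The price of $\mu$ on a class of laws $\mathscr M$ is

$$\chi(\mu,\mathscr M)=\sup\{R(Q_1)/R(Q_2):R_\mu(Q_1)\le R_\mu(Q_2)\},$$

where $P,Q_1,Q_2$ range over $\mathscr M$ and both regrets are positive and finite.

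Thus, price one means that the better forecasting model always has the smaller expected estimated error.

**Definition 4 (Gaussian classes).** Let $\mathscr G$ contain the centred Gaussian laws with a positive definite block Toeplitz covariance matrix $\Sigma$. These are the laws of stationary Gaussian vector autoregressions. For $0<\lambda<1$, let $\mathscr G_\lambda$ be the subclass with variances at most one and $\Sigma\succeq\lambda I$.

*Remark 2.* Normalise spectra so that standard white noise has spectral density $I$. Then $\mathscr G_\lambda$ contains every standardised stationary Gaussian model with spectral density at least $\lambda I$, whatever its lag orders.

### 2.2. Existing error estimators

This subsection prices the estimators already in use, starting from the artificial jackknife.

**Definition 5 (Jackknife designs).** Let $S\subseteq V$ be a random set of retained entries, independent of $Y$. Pseudo out-of-sample evaluation on $Y_S$ gives the total loss $-\log q(Y_S)$. A jackknife design averages this loss over $S$, so that $R_\mu(Q)=\mathbb E D_Q(S)$. The block jackknife deletes one block of consecutive periods. The artificial jackknife $\mu_d$ deletes $d$ entries chosen uniformly. Its Bernoulli version $\mu_\delta$ deletes each entry independently with probability $\delta$.

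**Proposition 1.** *Let $0<\delta<1$, $\tau=\delta/(1-\delta)$ and $\chi^*=(1+\tau/\lambda)^2$.*

*(i) For all $n$, $T$ and $P,Q\in\mathscr G_\lambda$,*

$$R(Q)\ \ge\ R_{\mu_\delta}(Q)\ \ge\ \mathrm{KL}\big(\mathcal N(0,\Sigma_P+\tau I)\,\Vert\,\mathcal N(0,\Sigma_Q+\tau I)\big)\ \ge\ R(Q)/\chi^*.$$

*In particular, $\chi(\mu_\delta,\mathscr G_\lambda)\le\chi^*$.*

*(ii) For each $n$, $\chi(\mu_\delta,\mathscr G_\lambda)\to\chi^*$ as $T\to\infty$. The same limit holds for $\mu_d$ when $d/N\to\delta$.*

*Proof.* See Appendix A.2. ∎

The bound depends on neither the number of series nor the number of lags. It also controls the choice made from a single sample.

**Corollary 2.** *Let $P,Q_1,\ldots,Q_K\in\mathscr G_\lambda$ with $\Sigma_P\preceq\kappa\lambda I$. If $\hat Q$ minimises $\widetilde{err}_{\mu_\delta}$ over the $K$ candidates, then for every $\varepsilon>0$,*

$$\mathbb E R(\hat Q)\le(1+\varepsilon)^2\chi^*\Big[\min_kR(Q_k)+(1+\kappa/\varepsilon)\log K\Big].$$

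*Proof.* See Appendix A.3. ∎

Without restrictions on the laws, the price of every design has a combinatorial expression. Call a family $\mathscr U$ of subsets of $V$ *increasing* if it contains $V$, omits $\emptyset$ and is closed under taking supersets. Let $\mu(\partial\mathscr U)$ be the total weight of the terms with $B\notin\mathscr U$ and $B\cup v\in\mathscr U$.

**Proposition 3.** *The price of a design on the class of all laws is*

$$\frac{\max_{\mathscr U}\mu(\partial\mathscr U)}{\min_{\mathscr U}\mu(\partial\mathscr U)},$$

*where $\mathscr U$ ranges over increasing families. It is infinite if the denominator vanishes.*

*Proof.* See Appendix A.4. ∎

### 2.3. Error estimators that lose nothing

This subsection describes all designs with price one.

**Definition 6 (Random-order design).** Draw a total order of $V$ from any distribution. Give $(B,v)$ the probability that $B$ is exactly the set of predecessors of $v$.

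For such a design, the sum in (1) telescopes and $R_\mu=R$. Stationarity adds some freedom, because terms can be moved in time.

**Definition 7 (Equivalence).** Two sets, or two terms, are *congruent* if a time shift maps one onto the other. Time reversals are also allowed when all the entries involved belong to one series. Two designs are *equivalent* if they give the same total weight to each congruence class of terms.

**Proposition 4.** *A design has price one on $\mathscr G$ if and only if it is equivalent to a positive multiple of a random-order design.*

*Proof.* See Appendix A.5. ∎

Hence a valid scheme need not respect time order, but it must respect some order. This limits how much data it can condition on. Let $m_k$ be the total weight of the terms with $|B|=k$, for $0\le k<N$, and define the mean conditioning fraction

$$\bar r=\frac{\sum_k(k+1/2)\,m_k}{N\sum_km_k}.$$

**Proposition 5.** *Every design satisfies*

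$$\chi(\mu,\mathscr G)\ \ge\ \frac{\max_km_k}{\min_km_k}\ \ge\ \max\Big\{\frac{\bar r}{1-\bar r},\frac{1-\bar r}{\bar r}\Big\}^2.$$

*The first inequality is an equality if $\mu(B,v)$ depends only on $|B|$. For each $\bar r\in\{1/N,\ldots,(N-1)/N\}$, some design attains equality in both.*

*Proof.* See Appendix A.6. ∎

For instance, any scheme that conditions on 90% of the data on average has price at least 81. Among designs that treat all entries symmetrically, only the following one has price one, up to scale.

**Definition 8 (Uniform jackknife).** Draw $d$ uniformly from $\{1,\ldots,N\}$, delete $d$ entries at random, and predict a random deleted entry from the retained ones. After multiplication by $N$, the weights are

$$\mu^U(B,v)=\frac{|B|!\,(N-|B|-1)!}{N!}.$$

This is the random-fold cross-validation of Gneiting and Raftery (2007).

### 2.4. Asymptotic properties and hyperparameter selection

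The worst cases in Proposition 5 are nearly singular and change with $T$. This subsection keeps $n$ and the processes fixed, and lets $T$ grow.

**Definition 9 (Local limit).** Let $\mathbb V=\{1,\ldots,n\}\times\mathbb Z$, and scale each design $\mu_T$ to have total weight $nT$. Shift every term so that its target is in period zero, and divide its weight by $T$. This gives a measure of mass $n$ on pairs $(S,i)$ with $S\subseteq\mathbb V\setminus\{(i,0)\}$. That space is compact in the product topology. A *local limit* is a weak limit point of these measures.

**Definition 10 (Invariant random past).** Take a random total order $\prec$ on $\mathbb V$ whose law is invariant under time shifts (see Alpeev et al., 2021). The sum over $i$ of the laws of $(\{w:w\prec(i,0)\},i)$ is an *invariant random past*.

**Assumption 3 (Locality).** The true and candidate processes are stationary, and the increment $D_Q(S\cup\{(i,0)\})-D_Q(S)$ extends from finite sets to a continuous function of $(S,i)$.

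Causal and invertible Gaussian VARMA processes with non-singular innovations satisfy this assumption, by Lemma 3 in Appendix B. Under it, $R(Q)/T$ converges to a limit $\bar R(Q)$.

**Definition 11 (Faithfulness).** A sequence of designs is *faithful* if, under Assumption 3, $\bar R(Q_1)>\bar R(Q_2)$ always implies

$$\liminf_{T\to\infty}T^{-1}[R_{\mu_T}(Q_1)-R_{\mu_T}(Q_2)]>0.$$

**Proposition 6.** *A sequence of designs is faithful if and only if each of its local limits is an invariant random past.*

*Proof.* See Appendix B.2. ∎

*Remark 3.* In any order, exactly one of two entries precedes the other. For the artificial jackknife with $d/N\to\delta$, the two corresponding frequencies add up to $1-\delta$. Hence it is faithful if and only if $d/N\to0$. The block jackknife is faithful whenever its deleted fraction stays away from one, because its local limit is the chronological past.

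The square loss is more rigid. Replace the log loss in Definition 2 with $(Y_v-\mathbb E_Q[Y_v\mid Y_B])^2$, and replace $\bar R$ in Definition 11 with the one-step mean squared forecast error.

**Proposition 7.** *Let $n=1$, and let the true and candidate processes range over centred stationary Gaussian autoregressions. A sequence of designs is faithful for the square loss if and only if each local limit is concentrated on the whole past, the whole future and the empty set, with mass less than one on the empty set.*

*Proof.* See Appendix B.3. ∎

It remains to allow for plug-in estimation. Under misspecification, coefficients fitted to a subsample have a limit that generally depends on the deleted fraction. The uniform jackknife nonetheless recovers the best forecast loss of the model on complete data.

**Assumption 4 (Estimated model).** The data are stationary and ergodic with finite variance. The model $\{Q_\theta\}$ consists of centred stationary Gaussian processes indexed by a compact metric space $\Theta$. Their autocovariances are continuous in $\theta$ and bounded by $Ce^{-c|h|}$ at lag $h$, and their covariance matrices dominate $\lambda I$, for common positive constants. The estimate $\hat\theta(B)$ is a measurable minimiser of $-\log q_\theta(Y_B)$ plus a fixed continuous penalty.

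**Proposition 8.** *Under Assumption 4,*

$$-\frac1T\sum_{(B,v)}\mu^U(B,v)\log q_{\hat\theta(B)}(Y_v\mid Y_B)\ \longrightarrow\ \min_{\theta\in\Theta}\mathbb E[-\log q_\theta(Y_0\mid Y_{-1},Y_{-2},\ldots)]\quad\text{in }L^1.$$

*Proof.* See Appendix B.4. ∎

Among finitely many such models, the uniform jackknife therefore selects one with the smallest attainable forecast loss, with probability tending to one. Neither correct specification nor identification is required.

## 3. Numerical illustration

Proposition 1 gives a rule for choosing the number of deletions. To guarantee a price of at most $\chi_0$, take

$$\frac{\delta}{1-\delta}\le\lambda\,(\sqrt{\chi_0}-1).$$

In large samples no greater fraction gives the same guarantee. Table 1 shows that deleting half of the data can be costly even near white noise. Persistent or strongly cross-correlated series have small $\lambda$ and call for lighter deletion.

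**Table 1.** Limiting price of the artificial jackknife on $\mathscr G_\lambda$.

| | $\delta=0.01$ | $\delta=0.1$ | $\delta=0.5$ |
|---|---|---|---|
| $\lambda=0.9$ | 1.02 | 1.26 | 4.46 |
| $\lambda=0.5$ | 1.04 | 1.49 | 9.00 |
| $\lambda=0.1$ | 1.21 | 4.46 | 121.00 |

Rankings can be reversed in elementary cases. Let the data be an MA(1) with unit variance and first autocorrelation $0.4$. An AR(1) candidate with coefficient $\phi$ has mean squared forecast error $1+\phi^2-0.8\phi$. Under artificial deletion, the last retained observation is $h$ periods old with probability $(1-\delta)\delta^{h-1}$. The limiting jackknife error per retained entry is thus

$$1+(1-\delta)\Big[\frac{\phi^2}{1-\delta\phi^2}-0.8\phi\Big].$$

The candidate $\phi=0.7$ forecasts better than $\phi=0$, with errors $0.93$ and $1$. At $\delta=1/2$ the jackknife reports about $1.04$ and $1$, and prefers the worse one.

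## 4. Concluding comments

Under the log score, the deletion schemes that rank misspecified forecasting models correctly are the random orders. Under the square loss, they reduce to forecasting and backcasting. The artificial jackknife with a fixed positive deleted fraction belongs to neither group, but its loss over Gaussian models under the log score is bounded by a sharp, dimension-free constant.

Some questions remain open. Proposition 1 concerns given stationary Gaussian candidates, so it does not cover unit roots or plug-in estimation in high dimensions. Also, the necessity part of Proposition 6 uses discrete-valued processes. I do not know whether Gaussian ones suffice there, as they do in Proposition 4.

## Appendix A. Finite-sample results

### A.1. Gaussian preliminaries

For $\Sigma\succ0$, let $K_B$ be the inverse of the submatrix $\Sigma_B$, padded with zeros. Then

$$x'K_Bx=\max\{2w'x-w'\Sigma w:\ w\text{ vanishes outside }B\},\tag{2}$$

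so $K_B$ increases with $B$. For symmetric $H$, put

$$J_B(\Sigma,H)=\tfrac12\operatorname{Tr}(K_BHK_BH).$$

This is the second derivative of $-\frac12\log\det\Sigma_B$ in direction $H$. If $P$ and $Q$ are centred Gaussian with covariances $\Sigma$ and $\Sigma+H$, integration by parts gives

$$D_Q(B)=\int_0^1u\,J_B(\Sigma+uH,H)\,du.\tag{3}$$

Define $J_\mu$ by substituting $J_B$ for $D_Q(B)$ in (1). For $H\neq0$, let $\rho(H)=J_\mu(\Sigma,H)/J_V(\Sigma,H)$.

**Lemma 1.** *Suppose that $\mathscr M$ contains the centred Gaussian laws with covariances $\Sigma+\varepsilon H_j$, for $j=1,2$ and all small $\varepsilon\ge0$. If $\rho(H_2)>0$, then $\chi(\mu,\mathscr M)\ge\rho(H_2)/\rho(H_1)$.*

*Proof.* Scale the directions so that $J_V(\Sigma,H_j)=2$, and take $x>0$ with $x^2\rho(H_1)<\rho(H_2)$. Let $P,Q_1,Q_2$ have covariances $\Sigma$, $\Sigma+\varepsilon xH_1$ and $\Sigma+\varepsilon H_2$. By (3), up to $o(\varepsilon^2)$, the regrets are $\varepsilon^2x^2$ and $\varepsilon^2$, while the values of $R_\mu$ are $\varepsilon^2x^2\rho(H_1)$ and $\varepsilon^2\rho(H_2)$. Hence $\chi\ge x^2$. ∎

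### A.2. Proof of Proposition 1

*Part (i).* Fix a covariance $\Sigma$ from $\mathscr G_\lambda$ and a symmetric $H$. Write $\langle A_1,A_2\rangle=\operatorname{Tr}(A_1HA_2H)$. This symmetric bilinear form can be indefinite, so Jensen's inequality is unavailable. However, it is non-negative when both arguments are positive semidefinite. In particular, $\langle A,A\rangle$ increases with $A\succeq0$.

The first step is a matrix version of the argument for Harris's (1960) inequality. Reveal the retention indicators $\xi_1,\ldots,\xi_N$ one at a time. The Doob martingale of $K_S$ has increments $(\xi_j-1+\delta)G_j$, where

$$G_j=\mathbb E[K_S\mid\xi_{<j},\xi_j=1]-\mathbb E[K_S\mid\xi_{<j},\xi_j=0].$$

Independence and (2) give $G_j\succeq0$. Cross terms have mean zero, so with $\bar K=\mathbb EK_S$,

$$\mathbb E\langle K_S,K_S\rangle=\langle\bar K,\bar K\rangle+\delta(1-\delta)\sum_j\mathbb E\langle G_j,G_j\rangle\ge\langle\bar K,\bar K\rangle.$$

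Next, fix a vector $z$ and use $w_v=\xi_vz_v/(1-\delta)$ in (2). Since variances are at most one, taking expectations gives

$$x'\bar Kx\ge2z'x-z'(\Sigma+\tau I)z.$$

Maximising over $z$ yields

$$\bar K\succeq(\Sigma+\tau I)^{-1}\succeq\frac{\lambda}{\lambda+\tau}\,\Sigma^{-1}.$$

It follows that

$$\mathbb EJ_S(\Sigma,H)\ge J_V(\Sigma+\tau I,H)\ge J_V(\Sigma,H)/\chi^*.\tag{4}$$

The covariances in $\mathscr G_\lambda$ form a convex set, so (4) can be integrated in (3). This proves the last two inequalities in (i). The first holds because $D_Q(S)\le D_Q(V)$.

*Part (ii).* Consider first the upper bound for $\mu_d$. Let $\bar D_k$ be the average of $D_Q$ over sets of size $k$. It increases with $k$, and $R_{\mu_d}(Q)=\bar D_{N-d}$. For $\delta'\in(\delta,1)$,

$$R_{\mu_{\delta'}}(Q)\le R_{\mu_d}(Q)+\Pr\{\mathrm{Bin}(N,\delta')<d\}\,R(Q).$$

The probability tends to zero and does not involve $P$ or $Q$. Apply (i) with $\delta'$, and then let $\delta'\downarrow\delta$.

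For the lower bound, fix $\lambda<a-b<a<1$. Let $e_t=1$ and $u_t=(-1)^t$. Give the first series the Toeplitz covariance

$$\Sigma=aI+T^{-1/2}ee'-bT^{-1}uu',$$

and let the other series be independent white noises with variance $a$. For large $T$, Lemma 1 applies in $\mathscr G_\lambda$ with $H_1=uu'$ and $H_2=ee'$. Only the first series matters, and $J_S(\Sigma,xx')=\frac12(x'K_Sx)^2$.

Under either design, the retained fraction of this series tends in probability to $r=1-\delta$, and $u_S'e_S/T\to0$. The span of $e_S$ and $u_S$ is invariant under $\Sigma_S$. In an orthonormal basis starting with the direction of $e_S$, the restriction of $\Sigma_S$ is

$$\begin{pmatrix}r\sqrt T\,(1+o_p(1))&o_p(1)\\o_p(1)&a-br+o_p(1)\end{pmatrix}.$$

Hence $e'K_Se/\sqrt T\to1$ and $u'K_Su/T\to r/(a-br)$ in probability. The same formulas hold with $r=1$ for complete data. Since $0\le x'K_Sx\le x'K_Vx$, bounded convergence gives

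$$\rho(H_2)\to1,\qquad\rho(H_1)\to\Big[\frac{r(a-b)}{a-br}\Big]^2.$$

The last expression tends to $1/\chi^*$ as $a\uparrow1$ and $a-b\downarrow\lambda$. ∎

### A.3. Proof of Corollary 2

The argument combines (4) with a standard exponential-moment bound (see Zhang, 2006). Put $\beta=(1+\kappa/\varepsilon)^{-1}$ and $\alpha=1-\beta$. Fix a candidate $Q$, and let $H=\Sigma_Q-\Sigma_P$ and $\varphi_B(u)=-\frac12\log\det(\Sigma_P+uH)_B$. For $L_B=\log[p(Y_B)/q(Y_B)]$, Gaussian integration gives

$$-\log\mathbb Ee^{-\beta L_B}=\beta\varphi_B(0)+\alpha\varphi_B(1)-\varphi_B(\alpha)\ge\beta\int_0^\alpha u\,\varphi_B''(u)\,du.$$

Let $\bar L(Q)$ be the average of $L_S$ over the deletion patterns. The generalised Hölder inequality and (4) imply

$$-\log\mathbb Ee^{-\beta\bar L(Q)}\ge\frac{\beta}{\chi^*}\int_0^\alpha u\,\varphi_V''(u)\,du.$$

Now $\varphi_V''(u)=\frac12\sum_xx^2/(1+ux)^2$, where $x$ runs over the eigenvalues of $\Sigma_P^{-1}H$. For $u\in[0,1]$ one has $1+ux\ge1/\kappa$, and therefore

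$$1+\alpha ux=\alpha(1+ux)+\beta\le\alpha(1+\varepsilon)(1+ux).$$

Substituting $\alpha u$ for $u$ shows that the last integral is at least $R(Q)/(1+\varepsilon)^2$.

Thus $Z_k=R(Q_k)/[(1+\varepsilon)^2\chi^*]-\bar L(Q_k)$ satisfies $\mathbb Ee^{\beta Z_k}\le1$, so $\mathbb E\max_kZ_k\le\beta^{-1}\log K$. Finally, $\hat Q$ minimises $\bar L$, so $\mathbb E\bar L(\hat Q)\le\min_kR_{\mu_\delta}(Q_k)\le\min_kR(Q_k)$. ∎

### A.4. Proof of Proposition 3

Let $c_1$ and $c_2$ be the minimum and maximum, attained at $\mathscr U_1$ and $\mathscr U_2$. Note that $c_2>0$. For $0\le x<R(Q)$, the family $\{B:D_Q(B)>x\}$ is increasing. Hence

$$R_\mu(Q)=\int_0^{R(Q)}\mu\big(\partial\{B:D_Q(B)>x\}\big)\,dx\in[c_1R(Q),\,c_2R(Q)],$$

which gives the upper bound.

For sharpness, use the secret-sharing scheme of Benaloh and Leichter (1990). Under $P$, draw independent fair bits $Z_1$ and $Z_2$. For each $j$ and each $A\in\mathscr U_j$, give the members of $A$ uniform bits conditioned to have parity $Z_j$, using fresh randomness each time. Let $Y_v$ be an integer encoding all bits given to $v$. Let $Q_j$ be the same law with $Z_j$ biased.

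If $B\in\mathscr U_j$, then $Y_B$ determines $Z_j$. Otherwise $B$ contains no member of $\mathscr U_j$, and $Y_B$ is independent of $Z_j$. Therefore $D_{Q_j}(B)=R(Q_j)\mathbb I\{B\in\mathscr U_j\}$ and $R_\mu(Q_j)=c_jR(Q_j)$. The biases can give the two regrets any positive values, which proves the lower bound. ∎

### A.5. Proof of Proposition 4

The key step is the following independence property.

**Lemma 2.** *Take one non-empty subset $B\subseteq V$ from each congruence class. If $\sum_Ba_B\log\det\Sigma_B$ is an affine function of $\Sigma$ on $\mathscr G$, then every $a_B$ is zero.*

*Proof.* The free coordinates of $\Sigma$ are the $n$ variances and one covariance $\sigma(v,w)$ for each pair of distinct entries, up to time shifts. Logarithms of the variances are linearly independent modulo affine functions. It is therefore enough to treat sets with at least two entries.

Suppose that one of them has $a_B\ne0$. Shift each set to start in period $0$. Among those with at least two entries and $a_B\neq0$, choose one whose last period $s$ is largest. Pick distinct entries $\alpha=(j,0)$ and $\omega=(i,s)$ in it. Set all variances to one, and write $z=\sigma(\alpha,\omega)$.

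*Step 1: reduction to roots.* Among the sets with $a_B\ne0$, only those containing both $\alpha$ and $\omega$ involve $z$, and they involve it only through this pair. For such a set, let $B^\circ=B\setminus\{\alpha,\omega\}$ and $K=\Sigma_{B^\circ}^{-1}$. Let $x$ and $y$ contain the covariances of $B^\circ$ with $\alpha$ and $\omega$. Then

$$\det\Sigma_B=\det\Sigma_{B^\circ}\,\big[(1-x'Kx)(1-y'Ky)-(z-x'Ky)^2\big].$$

When the other covariances are near zero, the roots $z_B^-$ and $z_B^+$ are analytic in them and lie near $-1$ and $1$. Differentiating the assumed identity twice in $z$ gives

$$\sum_{B\ni\alpha,\omega}a_B\big[(z-z_B^-)^{-2}+(z-z_B^+)^{-2}\big]=0.$$

Suppose that the analytic functions $z_B^-$ are pairwise different. They then take different values at some point near zero, and uniqueness of partial fractions forces every $a_B$ in this sum to vanish. That is a contradiction. It remains to show that $z_B^-$ determines $B$ up to congruence.

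Put $L_w=\sigma(w,\alpha)+\sigma(w,\omega)$. Up to terms of degree at least four,

$$z_B^-=-1+\frac12\sum_{w\in B^\circ}L_w^2-\sum_{\{w,w'\}\subseteq B^\circ}L_wL_{w'}\,\sigma(w,w'),\tag{5}$$

where the last sum runs over unordered pairs of distinct entries.

*Step 2: the quadratic part.* Each $L_w$ is a sum of two coordinates, possibly equal. Squares of different forms of this kind are linearly independent. Hence (5) determines the multiset $\{L_w:w\in B^\circ\}$.

Suppose that $L_w=L_{w'}$ for distinct $w=(k,t)$ and $w'=(k',t')$ in periods $0,\ldots,s$. The pairs $\{\alpha,w\}$ and $\{\alpha,w'\}$ both start in period $0$, so they are not shifts of each other. Thus $\{\alpha,w\}$ is a shift of $\{w',\omega\}$, and $\{\alpha,w'\}$ is a shift of $\{w,\omega\}$.

Comparing time spans gives $t+t'=s$. Comparing series gives $j+k=k'+i$ and $j+k'=k+i$, so $i=j$ and $k=k'$. In particular, $s>0$. If $k\ne i$, both shifts send $\alpha$ to $\omega$. This gives $t'=t+s$ and $t=t'+s$, which is impossible. The only coincidences therefore occur when $i=j$, between an entry $w=(i,t)$ and its mirror image $\bar w=(i,s-t)$.

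*Step 3: the cubic part.* Let $B'\ne B$ have the same quadratic part as $B$. Call an entry of $B$ in series $i$ *unpaired* if its mirror image is not in $B$. By Step 2, $i=j$ and $B'$ arises from $B$ by mirroring a non-empty set $F$ of unpaired entries.

Let $E$ contain the other unpaired entries and all entries of $B$ outside series $i$. If $E$ is empty, then $B'$ is the time reversal of $B$, and the two are congruent. Suppose that $E$ is not empty.

In the difference between the two cubic parts, pairs within $F$ cancel. So do pairs formed by an entry of $F$ and the mirror-symmetric part of $B$ in series $i$. Up to sign, what remains is

$$\Delta=\sum_{w\in F}\sum_{w'\in E}L_wL_{w'}\,[\sigma(w,w')-\sigma(\bar w,w')].$$

I show that this polynomial is not zero.

First, suppose that $E$ meets series $i$. Set all cross-series covariances to zero, index the remaining entries by their periods, and write $\gamma_h$ for the autocovariances of series $i$. Then $L_h=\gamma_h+\gamma_{s-h}$. Put $M_h=\gamma_h-\gamma_{s-h}$. The forms $L_h$ for $1\le h\le s/2$ and $M_h$ for $1\le h<s/2$ are independent coordinates. The part of $\Delta$ that is linear in the $M$ coordinates is

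$$\frac12\sum_{a\in F}\ \sum_{b\in E\text{ in series }i}L_aL_b\,\big(M_{|a-b|}-M_{|s-a-b|}\big).$$

All these entries are unpaired. Hence the monomials $L_aL_b$ are distinct, $a+b\ne s$, and neither $a$ nor $b$ equals $s/2$. The two subscripts of $M$ are thus different integers between $1$ and $s-1$. Evaluating at $\gamma_h=h$ shows that each bracket is a non-zero form. So $\Delta\ne0$.

Second, suppose that $E$ lies outside series $i$. Set $\sigma((i,a),(k,t))=2^{t-a}$ for $k\ne i$. The forms $L_w$, $w\in F$, remain independent, and the coefficient of $L_{(i,a)}$ in $\Delta$ is

$$(1+2^{-s})(2^{-a}-2^{a-s})\sum_{(k,t)\in E}4^t.$$

This is not zero, because $a\ne s/2$. ∎

*Proof of the proposition.* On $\mathscr G$, congruent terms contribute equally to (1). This gives sufficiency.

Conversely, let $\mu$ have price one, and put $c=N^{-1}\sum\mu(B,v)>0$. Since $J_B(\Sigma,\Sigma)=|B|/2$, the direction $H=\Sigma$ has $\rho(H)=c$ at every $\Sigma$. Lemma 1, applied in both orders, gives $\rho(H)=c$ for every non-zero symmetric block Toeplitz $H$.

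Define the net inflow at $B$ by

$$a(B)=\sum_{v\in B}\mu(B\setminus v,v)-\sum_{v\notin B}\mu(B,v).\tag{6}$$

Then $J_\mu=\sum_Ba(B)J_B$. Hence $\sum_Ba(B)\log\det\Sigma_B-c\log\det\Sigma$ has zero Hessian on $\mathscr G$ and is affine. By Lemma 2, $a(V)=c$, and $a$ sums to zero over every other congruence class of non-empty sets.

Consider the acyclic graph whose vertices are the classes of sets and whose edges are the classes of terms, directed from $B$ to $B\cup v$. The design is a flow of value $c$ from $\emptyset$ to $V$ in this graph. It therefore decomposes into paths with total weight $c$.

Each path can be lifted backwards from $V$. Given a set $A$ congruent to $B\cup v$, the congruence carries $(B,v)$ to a term $(B',v')$ with $B'\cup v'=A$, and the construction continues from $B'$. The result is an order of $V$ whose terms are congruent to those of the path. Drawing these orders with probabilities proportional to the path weights gives the required random-order design. ∎

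### A.6. Proof of Proposition 5

The construction is a stationary analogue of Shamir's (1979) threshold scheme, obtained from a flat limit (Driscoll and Fornberg, 2002). Put $x_{(i,t)}=nt+i$. For $M>1$, $\varepsilon>0$ and $0\le k<N$, define the block Toeplitz matrices

$$(H_k)_{vw}=\frac{(-1)^kM^{k^2}}{(2k)!}(\varepsilon x_v-\varepsilon x_w)^{2k},\qquad\Sigma=\sum_kH_k.$$

Fix $B$ and list its nodes $\varepsilon x_v$ in any order. Apply the invertible linear map whose row $j$, for $0\le j<|B|$, is $j!\,M^{-j^2/2}$ times the divided difference on the first $j+1$ nodes. Transforming $\Sigma_B$ and $(H_k)_B$ by this map leaves $J_B$ unchanged.

As $\varepsilon\to0$, the divided differences converge to Taylor coefficients. The $(j,l)$ entry of the transformed $H_k$ tends to $(-1)^{k+l}M^{-(j-l)^2/4}$ if $j+l=2k$, and to zero otherwise. Now let $M\to\infty$. The transformed $\Sigma_B$ tends to the identity. The transformed $H_k$ tends to the projection on coordinate $k$ if $k<|B|$, and to zero otherwise.

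Thus $\Sigma$ is eventually positive definite, $J_B(\Sigma,H_k)\to\frac12\mathbb I\{|B|>k\}$ and $\rho(H_k)\to m_k$. Lemma 1 gives the first inequality.

If $\mu$ depends only on $|B|$, then $R_\mu(Q)=\sum_km_k(\bar D_{k+1}-\bar D_k)$. These increments are non-negative and add up to $R(Q)$, which gives equality.

Finally, let $m(x)=m_k$ on $[k/N,(k+1)/N)$. The definition of $\bar r$ says that

$$\int_0^{\bar r}(\bar r-x)\,m(x)\,dx=\int_{\bar r}^1(x-\bar r)\,m(x)\,dx.$$

Hence $\bar r^2\min m\le(1-\bar r)^2\max m$, and the same holds with $\bar r$ and $1-\bar r$ exchanged. When $N\bar r$ is an integer, the symmetric design with $m_k=(1-\bar r)^2$ for $k<N\bar r$ and $m_k=\bar r^2$ otherwise attains equality. ∎

## Appendix B. Asymptotic results

### B.1. Locality of Gaussian predictions

**Lemma 3.** *Let a centred stationary Gaussian model satisfy the bounds in Assumption 4. For finite $S$ and $v\notin S$, let $x(S)$ be column $v$ of $K_{S\cup v}$. There are $C',b>0$, depending only on $n$ and those bounds, such that $|x_w(S)|\le C'e^{-b|t_w-t_v|}$, where $t_w$ is the period of $w$. If $S$ and $S'$ agree within $h$ periods of $v$, then $\Vert x(S)-x(S')\Vert_2\le C'e^{-bh}$.*

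*Proof.* Following Combes and Thomas (1973), let $E=\operatorname{diag}(e^{\pm bt_w})$. For small $b$, Schur's test gives $\Vert E\Sigma_AE^{-1}-\Sigma_A\Vert\le\lambda/2$ for every finite $A$. Hence $\Vert E\Sigma_A^{-1}E^{-1}\Vert\le2/\lambda$, which proves the first bound.

Truncate $x(S)$ to the entries within $h$ periods of $v$. The result solves the linear system for the truncated set with residual $O(e^{-bh})$. The same holds for $x(S')$, and that system has an inverse of norm at most $1/\lambda$. This proves the second bound. ∎

The prediction error for $Y_v$ is $x'Y/x_v$, and its log loss is

$$\ell(v\mid S)=\tfrac12\log(2\pi/x_v)+(x'Y)^2/(2x_v),\qquad 1/C\le x_v\le1/\lambda.$$

For stationary data with finite variance, both losses therefore extend continuously to all $S\subseteq\mathbb V\setminus\{v\}$. They are dominated by a constant multiple of the integrable variable $1+\sum_we^{-b|t_w-t_v|}Y_w^2$. Under Assumption 4, continuity holds jointly in $(\theta,S)$.

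### B.2. Proof of Proposition 6

Let $k_Q$ be the continuous increment in Assumption 3. Along a subsequence with local limit $\nu$,

$$R_{\mu_T}(Q)/T\to\int k_Q\,d\nu.$$

Suppose that $\nu$ is an invariant random past. Restricting the order to $V$ gives random-order designs with the same local limit, and these satisfy $R_\mu=R$. Hence $\int k_Q\,d\nu=\bar R(Q)$. This proves sufficiency.

Conversely, let $\nu$ be a local limit of a faithful sequence. For $v=(i,t)$, let $\nu_v$ be component $i$ of $\nu$, shifted to period $t$. For finite non-empty $A\subset\mathbb V$, put

$$\iota(A)=\sum_{v\in A}\nu_v\{S\supseteq A\setminus v\}.$$

Fix two such sets $A_1$ and $A_2$. Under $P$, for each $j$ and each shift of $A_j$, give every member of the shifted set a fresh fair bit. Let $Y_v$ encode the bits of $v$. Under $Q_j$, bias the parity on every shift of $A_j$, independently and by the same amount.

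These processes are stationary. Moreover, $D_{Q_j}(B)$ equals $\varepsilon_j$ times the number of shifts of $A_j$ contained in $B$, where $\varepsilon_j>0$ is arbitrary. Assumption 3 holds, with $\bar R(Q_j)=\varepsilon_j$ and $\int k_{Q_j}\,d\nu=\varepsilon_j\iota(A_j)$. Faithfulness forces $\iota(A_1)=\iota(A_2)$. The values of $\iota$ at the $n$ singletons of one period add up to $n$, so $\iota\equiv1$.

For a finite set $W$, define a design on $W$ by $\mu(B,v)=\nu_v\{S\cap W=B\}$. Its net inflows (6) satisfy

$$\sum_{B\supseteq A}a(B)=\iota(A)=1\qquad\text{for all non-empty }A\subseteq W.$$

Downward induction gives $a(W)=1$ and $a(B)=0$ for every other non-empty $B$. This unit flow decomposes into paths. Hence there is a random order of $W$ in which the predecessors of each $v$ have the law of $S\cap W$ under $\nu_v$.

Extend these orders arbitrarily to $\mathbb V$, and let $W\uparrow\mathbb V$. The space of total orders is compact, and under any weak limit the predecessors of each $v$ have law $\nu_v$. This property is preserved by time shifts, mixtures and weak limits. A limit point of the Cesàro averages of the shifted laws is the required invariant order. ∎

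### B.3. Proof of Proposition 7

By Lemma 3, faithfulness is equivalent to correct strict ranking under every local limit $\nu$. Forward and backward mean squared errors coincide for univariate stationary Gaussian models. The empty set gives all candidates the same error. This proves sufficiency.

For necessity, fix $\nu$. If the true spectral density is $f$, the limiting error of $Q$ is $\int W_Qf$, with respect to normalised Lebesgue measure. Here $W_Q$ is the $\nu$-average of the squared gain of the prediction-error filter. Consider the candidates $Y_t=\phi Y_{t-h}+\text{noise}$, with $h\ge1$ and $0<\phi<1$, together with white noise. Their forecast errors are $\int W_Q^0f$, where

$$W_Q^0(x)=1+\phi^2-2\phi\cos hx,$$

and $W_Q=W_Q^0=1$ for white noise.

For two different candidates, the linear functional $f\mapsto\int(W_Q^0-W_{Q'}^0)f$ takes both signs, since each candidate wins when it is true. Wherever it is not zero, $\int(W_Q-W_{Q'})f$ has the same sign. Autoregressive spectra are dense in the open cone of positive continuous even functions. By continuity, the second functional vanishes on a relatively open part of the kernel of the first. The two functionals are therefore positive multiples of each other.

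Comparison with white noise gives $W_Q-1=c_Q(W_Q^0-1)$ with $c_Q>0$. Any two of the functions $W_Q^0-1$ are linearly independent, so comparing two autoregressions shows that $c_Q=c$ is constant.

Fix $h$. Let $-ah$ and $bh$ be the nearest points of $S\cap h\mathbb Z$ on either side of zero, allowing $a,b=\infty$. The predictor gives them weights

$$w_-=\frac{\phi^a(1-\phi^{2b})}{1-\phi^{2a+2b}},\qquad w_+=\frac{\phi^b(1-\phi^{2a})}{1-\phi^{2a+2b}}.$$

Evaluating $W_Q-1=c(W_Q^0-1)$ at frequency zero, and then averaging it over frequencies, gives

$$\int(1-w_--w_+)^2\,d\nu=1+c(\phi^2-2\phi),\qquad\int(w_-^2+w_+^2)\,d\nu=c\phi^2.$$

Let $\phi\uparrow1$. The first identity yields $\nu\{S\cap h\mathbb Z\ne\emptyset\}=c$. In the second, the integrand tends to $1$ if exactly one of $a,b$ is finite, and to $(a^2+b^2)/(a+b)^2<1$ if both are. The latter case must therefore have probability zero. The second identity now reads $\int\phi^{2\min(a,b)}\,d\nu=c\phi^2$. Thus $\min(a,b)=1$ almost surely whenever it is finite.

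Taking $h=1$ shows that $S$ is non-empty with probability $c$, and is then one-sided. For every $h$, it contains $h$ or $-h$ with that same probability. A non-empty $S$ is thus almost surely the whole past or the whole future. ∎

### B.4. Proof of Proposition 8

Fix $r\in(0,1)$. Let $S$ retain each entry of $\mathbb V$ independently with probability $r$, and put $S_T=S\cap V$. Define

$$F_T(\theta)=-\frac1T\log q_\theta(Y_{S_T}),\qquad G_T(\theta)=\frac1{T(1-r)}\sum_{v\in V\setminus S}\ell_\theta(v\mid S_T).$$

Since $\mu^U(B,v)=\int_0^1r^{|B|}(1-r)^{N-|B|-1}\,dr$, the statistic in the proposition equals

$$\int_0^1\mathbb E\big[G_T(\hat\theta(S_T))\mid Y\big]\,dr.\tag{7}$$

The pair $(Y,S)$ is ergodic, being the product of an ergodic and an independent i.i.d. process. By the chain rule and Appendix B.1, both $F_T$ and $G_T$ are time averages of integrable random elements of $C(\Theta)$, up to vanishing edge effects. The ergodic theorem in that space gives deterministic limits $F(\theta,r)$ and $G(\theta,r)$, with convergence in $L^1$ for the supremum norm over $\theta$. Moreover, $\mathbb E\sup_\theta|G_T|$ is bounded uniformly in $r$ and $T$, and

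$$G(\theta,r)=\sum_i\mathbb E\,\ell_\theta\big((i,0)\mid S\setminus\{(i,0)\}\big)$$

is continuous on $\Theta\times[0,1]$.

Differentiating the product probabilities gives $\partial_r\mathbb EF_T=\mathbb EG_T$. Hence

$$F(\theta,r)=\int_0^rG(\theta,u)\,du.$$

This also holds at $r=1$, where $F(\theta,1)$ is the complete-data forecast loss.

The function $F^*(r)=\min_\theta F(\theta,r)$ is Lipschitz, with $F^*(0)=0$. Let $r\in(0,1)$ be a point where it is differentiable, and let $\theta$ be any minimiser at $r$. The non-negative function $F(\theta,\cdot)-F^*$ vanishes at $r$, so $G(\theta,r)=(F^*)'(r)$. This is the envelope argument of Milgrom and Segal (2002).

Uniform convergence of $F_T$ implies that $\hat\theta(S_T)$ approaches the set of minimisers in probability. Therefore $G_T(\hat\theta(S_T))\to(F^*)'(r)$ in $L^1$ for almost every $r$. By dominated convergence, (7) tends in $L^1$ to $F^*(1)$. ∎
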